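# The Fine Structure of SLOPE under Rotationally Invariant Designs via State Evolution for Arbitrary Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** State evolution describes a penalized least squares estimator as a denoised version of the signal plus Gaussian noise. This description is usually justified only for Lipschitz summaries, so it misses the feature that distinguishes SLOPE: exact ties among the fitted magnitudes. We prove that state evolution governs arbitrary events. For any convex penalty and any right-rotationally invariant design with a bounded, nondegenerate spectrum, a nondegenerate fixed point of state evolution makes the whole $p$-dimensional pseudo-data vector contiguous to the Gaussian sequence model, with a polynomial bound. No separability, smoothness or strong convexity is needed. We then determine the ties of SLOPE. Where the limiting denoiser has slope $1-\rho>0$, the size of a group of tied coefficients is distributed as the number of customers in a busy period of a queue with load $\rho$. The law is Borel for Benjamini–Hochberg or OSCAR weights and Catalan for i.i.d. weights, whatever the spectrum.

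## 1 Introduction

Suppose that $y=X\beta+w$, with a known design $X\in\mathbb R^{n\times p}$, a signal $\beta$ and noise $w$. Given a convex penalty $J$, let
$$\widehat\beta\in\arg\min_b\ \tfrac12\|y-Xb\|^2+J(b).\tag{1.1}$$
SLOPE [2] is the case $J_\lambda(b)=\sum_i\lambda_i|b|_{(i)}$, where $\lambda_1\ge\dots\ge\lambda_p\ge0$ and $|b|_{(1)}\ge\dots\ge|b|_{(p)}$. Like its precursor OSCAR [3], it produces groups of coefficients with exactly equal magnitudes. Following [1], we call the nonzero groups *maximal atoms*, and write $\operatorname{supp}^\star(\widehat\beta)$ for their collection and $\|\widehat\beta\|_0^*$ for their number.

Bu, Klusowski, Rush and Su [1] used approximate message passing (AMP) to show that, under i.i.d. Gaussian designs, pseudo-Lipschitz functions of SLOPE behave as if
$$\widehat\beta=\operatorname{prox}_{\kappa J}(\beta+\tau Z),\qquad Z\sim\mathcal N(0,I_p),\tag{1.2}$$
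for scalars $\kappa,\tau$ given by state evolution. Hu and Lu [4] obtained the same characterization by Gaussian comparison. Two questions remain.

The first concerns the atoms. Their number drives the AMP iteration, and their structure is central to the proof in [1]. Yet an arbitrarily small perturbation destroys every tie, so a statement about Lipschitz functions cannot describe them. Even the support is usually studied only after thresholding [5]. Sharper quantitative theories, for the LASSO [9, 10] or for iterative algorithms [11], work with Lipschitz functions or Euclidean couplings. Existing work on SLOPE patterns treats their geometry, conditions for exact recovery, and fixed-dimensional limits [6–8].

The second question, raised in [1], concerns designs that are not i.i.d. For rotationally invariant designs the candidate equations come from vector AMP [12], whose iterates have been analyzed for non-separable denoisers [13]. Results for the optimizer concern averages over coordinates, mainly for separable penalties [14–16].

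**Main contributions.** Theorem 1 shows that every event that is unlikely in the model (1.2) is unlikely for the estimator (1.1). It allows any convex penalty and rotationally invariant designs. It gives, in particular, the exact risk of SLOPE for a general spectrum. Theorem 2 gives the limiting law of the sizes, magnitudes and members of the atoms. It is new even for i.i.d. Gaussian designs, and it corrects a formula in [1] for the number of atoms.

The proof of Theorem 1 uses neither an iteration nor a Gaussian comparison inequality. It starts from a change of variables in the optimality conditions, as in Zhou's estimator augmentation [17], and averages over the rotation with only a constant loss. Related Kac–Rice calculations on the exponential scale appear in [18], and expected determinants under Haar rotation are the subject of [19]. The proof of Theorem 2 uses a random walk that is familiar from sticky particle systems [20, 21].

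**Paper outline.** Section 2 sets up state evolution and Section 3 states the results. Section 4 derives Theorem 2 from Theorem 1. Sections 5 and 6 prove Theorem 1, and Section 7 discusses limitations.

## 2 State Evolution for a General Spectrum

**Assumptions.** Fix $K\ge2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$.

- **(A1)** $X=X_0O$, where $O$ is a Haar orthogonal matrix and $X_0$ is deterministic, with $X_0^\top X_0=A=\operatorname{diag}(A_1,\dots,A_p)$. All $A_i$ are at most $K$, and at least $p/K$ of them are at least $1/K$.
- **(A2)** One of the following holds.
  - (i) $w\sim\mathcal N(0,\sigma^2I_n)$ is independent of $O$, and $\sigma\in[1/K,K]$.
  - (ii) $w$ is deterministic with $\|w\|^2\le Kp$. There are three groups of at least $p/K$ indices, all with $A_i\ge1/K$, such that eigenvalues from different groups differ by at least $1/K$.
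- **(A3)** $\beta$ is deterministic. The penalty $J$ is proper, closed and convex, with bounded sublevel sets. If (1.1) has several solutions, $\widehat\beta$ is the one of least norm.

Random $X_0,w,\beta$ that are independent of $O$ are handled by conditioning. Case (i) includes random row-orthogonal designs. Case (ii) includes, with probability tending to one, the design and noise of [1]: i.i.d. $\mathcal N(0,1/n)$ entries, $n/p\to\delta$, and i.i.d. noise with finite, possibly zero, second moment.

### 2.1 The Fixed Point Equations

Put $f(x)=J(\beta+x)$, $\xi=X_0^\top w$, $\widehat x=\widehat\beta-\beta$ and $\widehat g=X^\top(y-X\widehat\beta)$. The optimality conditions are
$$\widehat g\in\partial f(\widehat x),\qquad O\widehat g=\xi-AO\widehat x.\tag{2.1}$$
For a parameter $\theta=(\gamma,\tau,\nu)\in(0,\infty)^3$, define
$$\alpha=\frac1p\sum_i\frac{\gamma A_i}{1+\gamma A_i},\qquad \kappa=\frac{\gamma(1-\alpha)}{\alpha}.$$
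We change coordinates from $(x,g)$ to $(z,z')$ by
$$z=\frac{x+\kappa g}{\tau},\quad z'=\frac{x-\gamma g}{\nu};\qquad x=\alpha\tau z+(1-\alpha)\nu z',\quad g=\frac{\tau z-\nu z'}{\kappa+\gamma}.\tag{2.2}$$
Then (2.1) becomes
$$\widehat z'=F_\theta(\widehat z),\qquad O\widehat z=G_\theta(O\widehat z'),\tag{2.3}$$
where
$$F_\theta(z)=\frac{\operatorname{prox}_{\kappa f}(\tau z)-\alpha\tau z}{(1-\alpha)\nu},\qquad G_\theta(z')=Mz'+\bar\xi,$$
$$M=\frac\nu\tau(I+\gamma A)^{-1}(I-\kappa A),\qquad\bar\xi=\frac{\kappa+\gamma}{\tau}(I+\gamma A)^{-1}\xi .$$
The choice of $\kappa$ gives $\operatorname{tr}M=0$. With $Z$ independent of $\xi$, define the *defect*
$$\Delta(\theta)=\frac1p\Big(|\mathbb E\,Z^\top F_\theta(Z)|+\big|\mathbb E\|F_\theta(Z)\|^2-p\big|+\big|\mathbb E\|G_\theta(Z)\|^2-p\big|\Big).$$
The equation $\Delta(\theta)=0$ is the finite-$p$ fixed point equation of vector AMP [12].

### 2.2 The Large System Limit for SLOPE

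For the results on SLOPE we let $p\to\infty$ with $K$ fixed, and add two assumptions.

- **(A4)** The empirical law of $\beta$ converges weakly and in second moment to the law of $B$. The empirical law of the $A_i$ converges to the law of $\mathsf A$. For some $\sigma\ge0$ and all continuous $\phi$, we have $p^{-1}\sum_i\mathbb E\xi_i^2\,\phi(A_i)\to\sigma^2\mathbb E[\mathsf A\phi(\mathsf A)]$.
- **(A5)** $J=J_\lambda$, and the weights in increasing order are $\ell(t_1),\dots,\ell(t_p)$. Here $\ell$ is the quantile function of a variable $\Lambda\ge0$ with $0<\mathbb E\Lambda^2<\infty$, and $\ell$ is $C^1$ off a finite set. Either $t_i=(i-1)/p$ (*regular weights*), or the $t_i$ are uniform order statistics, independent of everything else (*i.i.d. weights*).

The noise condition in (A4) is automatic under (A2)(i) with fixed $\sigma$. For i.i.d. Gaussian designs it holds in probability whenever $\|w\|^2/n\to\sigma^2$. The Benjamini–Hochberg and OSCAR weights are regular.

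**SLOPE preliminaries.** The sorted magnitudes of $\operatorname{prox}_{\kappa J_\lambda}(v)$ are the positive part of the isotonic regression of the sorted $|v_i|$ minus $\kappa\ell(t_i)$ [2]. In scalar formulas $Z$ is standard normal and $V=B+\tau Z$. Let $a$ be the quantile function of $|V|$, and put
$$b=\big(\operatorname{Iso}(a-\kappa\ell)\big)_+,\qquad h(x)=\operatorname{sign}(x)\,b\big(a^{-1}(|x|)\big).$$
Here $\operatorname{Iso}$ is the projection in $L^2(0,1)$ onto nondecreasing functions. It is a contraction, so for $\kappa_p\to\kappa$, $\tau_p\to\tau$ and $v=\beta+\tau_pZ$,
$$p^{-1}\mathbb E\|\operatorname{prox}_{\kappa_pJ_\lambda}(v)-h(v)\|^2\to0.\tag{2.4}$$
This is the asymptotic separability of [4]. The function $h$ is odd, nondecreasing and 1-Lipschitz.

At almost every point, $\operatorname{Iso}(a-\kappa\ell)$ is either locally constant or equal to $a-\kappa\ell$. Hence, for almost every $x=a(u)$,
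$$h'(x)>0\quad\Longrightarrow\quad 1-h'(x)=\rho(x):=\kappa\ell'(u)/a'(u).\tag{2.5}$$

Let $R=1/(1+\gamma\mathsf A)$. In the limit $\alpha=1-\mathbb ER$ and $\kappa=\gamma(1-\alpha)/\alpha$. Put $\vartheta=\mathbb E[R(1-R)]/(\alpha(1-\alpha))\in(0,1]$. By (2.4), Stein's lemma and the identity $(1-\kappa\mathsf A)R=(R-\mathbb ER)/\alpha$, we have $\Delta(\theta)\to0$ exactly when
$$\begin{gathered}\mathbb Eh'(V)=\alpha,\qquad (1-\alpha)^2\nu^2=\mathbb E(h(V)-B)^2-\alpha^2\tau^2,\\ \tau^2=\vartheta\kappa\sigma^2+(1-\vartheta)\frac{1-\alpha}{\alpha}\nu^2.\end{gathered}\tag{2.6}$$
For the Marchenko–Pastur law, $1/\kappa=1-\alpha/\delta$ and $\vartheta=(\delta-\alpha)/(\delta-\alpha^2)$. Then (2.6) reduces to the equations of [1, 4], namely $\tau^2=\sigma^2+\mathbb E(h(V)-B)^2/\delta$ and $1/\kappa=1-\mathbb Eh'(V)/\delta$.

**Proposition 2.1.** *Under (A1)–(A5), the system (2.6) has at most one solution in $(0,\infty)^3$. It has one if $\sigma>0$, $\mathbb EB^2>0$, and $h$ is not identically zero at*
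$$\kappa_\circ=1/\mathbb E\mathsf A,\qquad\tau_\circ^2=\kappa_\circ\sigma^2+\kappa_\circ^2\,\mathbb EB^2\operatorname{Var}\mathsf A .$$

The last condition is the limiting form of $\operatorname{prox}_{J_\lambda}(X^\top y)\ne0$, that is, of $\widehat\beta\ne0$. It always holds for bounded $\Lambda$. The proof is in Appendix A.

## 3 Characterization of the Estimator

### 3.1 State Evolution Holds for Arbitrary Events

**Theorem 1.** *There are $\varepsilon_0,c,C>0$, depending only on $K$, with the following property. Assume (A1)–(A3), and let $\theta_0\in[1/K,K]^3$ satisfy $\Delta(\theta_0)\le\varepsilon_0$. Then there is a deterministic $\theta_*$ with $|\theta_*-\theta_0|\le C\Delta(\theta_0)$ such that the pseudo-data*
$$\widehat v=\widehat\beta+\kappa_*X^\top(y-X\widehat\beta)$$
*satisfy $\widehat\beta=\operatorname{prox}_{\kappa_*J}(\widehat v)$ and, for every Borel set $\mathcal E\subset\mathbb R^p$,*
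$$\mathbb P(\widehat v\in\mathcal E)\le C\,\mathbb P(\beta+\tau_*Z\in\mathcal E)^{c}+Ce^{-cp}.\tag{3.1}$$

If $\theta_0$ is an exact fixed point, then $\theta_*=\theta_0$. The set $\mathcal E$ may depend on $\beta$ and $J$, and may describe supports, ties, ranks or extremes. For instance, $\|\widehat v-\beta\|_\infty=(1+o_{\mathbb P}(1))\tau_*\sqrt{2\log p}$. Gaussian concentration and (2.4) give the following.

**Corollary 3.1.** *In the setting of Theorem 1, for every 1-Lipschitz $\phi:\mathbb R^p\to\mathbb R$ and every $t>0$,*
$$\mathbb P\big(|\phi(\widehat\beta)-\mathbb E\phi(\operatorname{prox}_{\kappa_*J}(\beta+\tau_*Z))|\ge t\big)\le Ce^{-ct^2}+Ce^{-cp}.$$
*Under (A1)–(A5), if $\theta\in(0,\infty)^3$ solves (2.6), then $\|\widehat\beta-\beta\|^2/p\to\mathbb E(h(V)-B)^2$ in probability.*

Contiguity cannot be improved to convergence in total variation. For the ridge penalty $\|b\|^2/(2\gamma)$, the map $F_\theta$ is the constant $-\beta/\nu$. At a fixed point, (2.3) shows that the component of $\widehat z$ along $\beta$ is asymptotically normal with variance $1+\operatorname{tr}M^2/p$ rather than 1.

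### 3.2 The Law of the Maximal Atoms

Let $\zeta_1,\zeta_2,\dots$ equal 1 for regular weights, and be i.i.d. standard exponentials for i.i.d. weights. With $T_m=\zeta_1+\dots+\zeta_m$, put
$$q_m(\rho)=\frac{\mathbb E\big[e^{-\rho T_m}(\rho T_m)^{m-1}\big]}{m!}=\begin{cases}\dfrac{e^{-\rho m}(\rho m)^{m-1}}{m!}&\text{(regular weights)},\\[3mm]\dfrac1m\dbinom{2m-2}{m-1}\dfrac{\rho^{m-1}}{(1+\rho)^{2m-1}}&\text{(i.i.d. weights)}.\end{cases}$$
This is the law of the number of customers served in a busy period of an M/D/1 or M/M/1 queue with load $\rho$. For $\rho<1$ it has total mass 1 and mean $1/(1-\rho)$ [23].

**Theorem 2.** *Assume (A1)–(A5), and let $\theta\in(0,\infty)^3$ solve (2.6). Fix $m\ge1$ and a bounded continuous $\psi:\mathbb R^{1+m}\to\mathbb R$ that is symmetric in its last $m$ arguments. Write $|\widehat\beta|_I$ for the common magnitude on an atom $I$. Then, in probability,*
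$$\frac1p\sum_{I\in\operatorname{supp}^\star(\widehat\beta),\ |I|=m}\psi\big(|\widehat\beta|_I,\beta_I\big)\ \longrightarrow\ \mathbb E\Big[h'(V)\,q_m\big(1-h'(V)\big)\,\psi\big(|h(V)|,B_1,\dots,B_m\big)\Big].$$
*Given $|V|$, the variables $B_1,\dots,B_m$ are i.i.d. with the conditional law of $B$ given $|V|$.*

The design enters only through $\kappa$ and $\tau$. Regular and i.i.d. weights with the same $\Lambda$ have the same asymptotic risk, but in general different atoms. Given their fitted magnitude, the true coefficients in an atom of bounded size are asymptotically independent. Such a tie is therefore no further evidence that the true coefficients are equal.

Atoms of size greater than $m$ number at most $p/m$, so we may sum over $m$.

**Corollary 3.2.** *In the setting of Theorem 2, $\|\widehat\beta\|_0^*/p\to\mathbb Eh'(V)$ in probability. The fraction of coordinates in atoms of size at most $m$ tends to $\mathbb P(h'(V)>0)$ as $p\to\infty$ and then $m\to\infty$.*

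The last display of [1, Section 2.3] identifies the limit of $\|\cdot\|_0^*/p$ with the probability that $h$ is neither zero nor flat at $V$. This overlooks the small atoms. The calibration in [1] is defined by the limit itself and is unaffected.

For example, take an i.i.d. Gaussian design with $n=p$, $B\sim\mathcal N(0,1)$, $\sigma^2=1/2$ and $\Lambda\sim|\mathcal N(0,1/8)|$. Then $\tau=1$, $\kappa=2$ and $h(x)=x/2$, which is nowhere flat. Nevertheless $\|\widehat\beta\|_0^*/p\to1/2$. The fraction of coordinates tied to no other tends to $e^{-1/2}/2$ for regular weights and to $1/3$ for i.i.d. weights.

## 4 Proof for the Law of the Maximal Atoms

Let $(y_j)$ be a real sequence and $I$ an interval of indices with average $\bar y$. Call $I$ a *face* if:

- (a) every initial segment of $I$ has average at least $\bar y$;
- (b) every interval ending just before $I$ has average at most $\bar y$, and every interval starting just after $I$ has average at least $\bar y$.

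These conditions say that the chord over $I$ extends to a supporting line of the graph of partial sums. Hence each level set of the isotonic regression of $(y_j)$ is a face.

Let $\Pi_m(\rho)$ be the probability that $\{1,\dots,m\}$ is a face of the two-sided walk $y_{j+1}-y_j=e_j-\rho\zeta_j$. The $e_j$ are i.i.d. standard exponentials, independent of the $\zeta_j$.

**Lemma 4.1.** *For $0\le\rho<1$, we have $\Pi_m(\rho)=(1-\rho)q_m(\rho)$.*

For $\zeta\equiv1$ this walk describes the cold sticky gas, whose cluster statistics are studied in [20, 21]. The volume identity used below is Postnikov's cyclic formula for permutohedra [22].

*Proof.* The case $\rho=0$ is trivial. Otherwise, condition on the increments inside $\{1,\dots,m\}$ and suppose that (a) holds. Then $y_m\le\bar y\le y_1$. The right-hand condition in (b) reads $e_m\ge\bar y-y_m+Y$, where
$$Y=\rho\zeta_m+\sup_{k>m}\big(y_{m+1}-\operatorname{average}(y_{m+1},\dots,y_k)\big)\ge0$$
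is independent of $e_m$. Its conditional probability is therefore $e^{-(\bar y-y_m)}\mathbb Ee^{-Y}$. The left-hand condition is conditionally independent of it and has probability $e^{-(y_1-\bar y)}\mathbb Ee^{-Y}$.

The product is a constant times $\exp\sum_{j=1}^{m-1}(e_j-\rho\zeta_j)$, which cancels the density of $e_1,\dots,e_{m-1}$. Inserting the factor $e^{-\rho\zeta_m}/\mathbb Ee^{-\rho\zeta_m}$ gives
$$\Pi_m(\rho)=c(\rho)\,\mathbb E\big[e^{-\rho T_m}\operatorname{Vol}(\zeta_1,\dots,\zeta_m)\big].$$
Here $c(\rho)$ does not depend on $m$, and $\operatorname{Vol}$ is the volume of the set of $(e_1,\dots,e_{m-1})\ge0$ that satisfy (a).

Since (a) forces $y_m\le y_1$, this set lies in the simplex $\sum_{j=1}^{m-1}e_j\le\rho T_m$. For a point of the simplex, set $e_m=\rho T_m-\sum_{j=1}^{m-1}e_j$ and extend $e$ and $\zeta$ periodically. The resulting sequence $y$ has period $m$. For almost every point, exactly one cyclic shift satisfies (a): the one that starts after the minimum of the partial sums of $y-\bar y$.

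Cyclic shifts preserve volume on the simplex. The sum of $\operatorname{Vol}$ over the $m$ cyclic shifts of $\zeta$ is therefore $(\rho T_m)^{m-1}/(m-1)!$. By exchangeability, $\Pi_m(\rho)=c(\rho)q_m(\rho)$.

Finally, the drift is positive, so the partial sums of $y$ grow superlinearly in both directions. Almost surely no three points of their graph are collinear. The faces therefore partition $\mathbb Z$ into finite intervals. Stationarity gives $\sum_mm\Pi_m(\rho)=1$, so $c(\rho)=1-\rho$. ∎

*Proof of Theorem 2.* **Step 1: reduction.** Enlarge $K$ if necessary and apply Theorem 1 conditionally on the weights. Since $\Delta(\theta)\to0$, it provides $\kappa_p\to\kappa$ and $\tau_p\to\tau$. By (3.1), it suffices to prove the theorem with $\widehat\beta$ replaced by $\eta=\operatorname{prox}_{\kappa_pJ_\lambda}(v)$, where $v=\beta+\tau_pZ$.

Let $x_1<\dots<x_p$ be the sorted $|v_i|$, and put $y_j=x_j-\kappa_p\ell(t_j)$. Define
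$$\mu_{p,m}=\frac1p\sum_{I\in\operatorname{supp}^\star(\eta),\ |I|=m}\delta_{(\min_I|v_i|,\ \beta_I)},$$
with $\beta_I$ listed in rank order. Let $\mathsf P_m$ be the law of $(|V|,B_1,\dots,B_m)$. By (2.4), it suffices to show that $\mu_{p,m}\to h'q_m(1-h')\cdot\mathsf P_m$ weakly in probability.

**Step 2: an upper bound.** The $|v_i|$ are independent, with uniformly bounded and equicontinuous densities on $(0,\infty)$. Fix $x=a(u)>0$. By the Poisson limit theorem, the marked points $(p(|v_i|-x),\beta_i)$ converge to a Poisson process of rate $1/a'(u)$. Its marks are i.i.d. from the law of $B$ given $|V|=x$. The limits at two distinct locations are independent.

Apply this around one, and then two, uniformly chosen coordinates. This gives convergence of the first two moments of averages over windows of consecutive ranks. So the empirical law of the position, rescaled gaps and marks in a window of fixed length converges in probability. In the limit the position is $a(U)$ with $U$ uniform, the gaps are $a'(U)e_j$, and the marks are conditionally independent of the gaps.

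We may adjoin the gaps $p(t_{j+1}-t_j)$, which converge to independent copies of $\zeta_j$. This is immediate for regular weights. For i.i.d. weights, write the gaps as $\zeta_j(1+o_{\mathbb P}(1))$. For each fixed $v$, a bounded window average is within any fixed distance of its $\zeta$-expectation, except with exponentially small probability, by the bounded differences inequality. To allow for the dependence of $\tau_p$ on $\zeta$, round $\tau_p$ to a multiple of $1/p$. This changes the law of $v$ by $O(p^{-1/2})$ in total variation, and we take a union bound over the $O(p)$ rounded values.

The increments $p(y_{j+1}-y_j)$ thus converge to $a'(U)\big(e_j-\rho(a(U))\zeta_j\big)$. Each atom satisfies (a), and satisfies (b) for intervals of length at most $L$. These are closed conditions on a window of fixed length.

The measures $\mu_{p,m}$ are tight. Let $(\mu_m)_{m\ge1}$ be any joint subsequential limit in distribution. The portmanteau theorem, followed by $L\to\infty$, gives almost surely
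$$\mu_m\le\Pi_m(\rho(x))\cdot\mathsf P_m.\tag{4.1}$$

**Step 3: equality.** Almost everywhere, $\partial\eta_i/\partial v_i$ equals $1/|I|$ if $i$ lies in an atom $I$, and equals 0 if $\eta_i=0$ [1, Section 2]. Let $\chi$ be smooth and even, with compact support away from 0. Stein's lemma and (2.4) give
$$\frac1p\sum_i\mathbb E\Big[\chi(v_i)\frac{\partial\eta_i}{\partial v_i}\Big]=\frac1p\sum_i\mathbb E\Big[\eta_i\Big(\frac{Z_i\chi(v_i)}{\tau_p}-\chi'(v_i)\Big)\Big]\longrightarrow\mathbb E[\chi(V)h'(V)].$$
The left side is $1/p$ times the expected sum, over atoms, of the average of $\chi$ on the atom. Atoms larger than $m$ contribute at most $\|\chi\|_\infty/m$. On all but $o(p)$ of the other atoms, $\chi$ varies by $o(1)$. Hence the first marginals satisfy
$$\sum_m\mathbb E\mu_m(dx)=h'(x)\,\mathbb P(|V|\in dx).\tag{4.2}$$

In particular, each $\mu_m$ is almost surely carried by $\{h'>0\}$. There (4.1), (2.5) and Lemma 4.1 give $\mu_m\le h'q_m(1-h')\cdot\mathsf P_m$. The total masses of these bounds sum to $\mathbb Eh'(V)$. By (4.2), every bound is an equality almost surely. The limit is thus deterministic and does not depend on the subsequence. ∎

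## 5 Proof that State Evolution Holds for Arbitrary Events

We may assume that $p$ is large in terms of $K$, since otherwise (3.1) is trivial.

### 5.1 Preliminaries on Gram Matrices

For $x,g\in\mathbb R^p$, let $\operatorname{Gram}(x,g)$ be their $2\times2$ Gram matrix divided by $p$. On such matrices, $\|\cdot\|$ is the largest absolute entry. Put
$$\widehat\Sigma=\operatorname{Gram}(\widehat x,\widehat g),\qquad S_\theta(z)=\operatorname{Gram}(z,F_\theta(z)),\qquad\bar S_\theta=\operatorname{diag}\big(\mathbb E\|G_\theta(Z)\|^2/p,\ 1\big).$$

Let $\Theta=[1/(2K),2K]^3$. On $\Theta$ we have $\alpha\in[c,1-c]$ and $\kappa\in[c,C]$, and $F_\theta$ is $C$-Lipschitz.

Let $\Sigma(\theta)$ be the value of $\operatorname{Gram}(x,g)$ that corresponds under (2.2) to $\operatorname{Gram}(z,z')=I$. It is $C$-Lipschitz on $\Theta$, and
$$c\|\widehat\Sigma-\Sigma(\theta)\|\le\|S_\theta(\widehat z)-I\|\le C\|\widehat\Sigma-\Sigma(\theta)\|.\tag{5.1}$$
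Write $\Sigma_0=\Sigma(\theta_0)$.

**Lemma 5.1.** *There is $r_0=r_0(K)>0$ such that every symmetric matrix in $\mathcal U=\{\Sigma:\|\Sigma-\Sigma_0\|\le r_0\}$ equals $\Sigma(\theta)$ for some $\theta\in\Theta$.*

*Proof.* We first solve $(1,\kappa(\gamma))\,\Sigma\,(1,-\gamma)^\top=0$ for $\gamma$. At $(\gamma_0,\Sigma_0)$ the left side vanishes, and its $\gamma$-derivative is $-(\kappa'\nu_0^2+\tau_0^2)/(\kappa+\gamma_0)$. Jensen's inequality gives $\gamma\alpha'\le\alpha(1-\alpha)$, so $\kappa'\ge0$. The derivative is therefore at most $-c$. Second derivatives are bounded, so the implicit function theorem applies with uniform constants. Now set $\tau^2=(1,\kappa)\Sigma(1,\kappa)^\top$ and $\nu^2=(1,-\gamma)\Sigma(1,-\gamma)^\top$. ∎

### 5.2 Main Technical Lemmas

The next two lemmas hold for every penalty satisfying (A3), and are proved in Section 6. Let $\varphi$ be the standard Gaussian density on $\mathbb R^p$.

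**Lemma 5.2 (density bound).** *Let $\theta\in\Theta$. On the open set $\{z:\|S_\theta(z)-I\|<1/4\}$, the law of $\widehat z=(\widehat x+\kappa\widehat g)/\tau$ has a density bounded by*
$$C\varphi(z)\exp\big(Cp\|S_\theta(z)-I\|^2-cp\|S_\theta(z)-\bar S_\theta\|^2\big).$$

**Lemma 5.3 (stability).** *For $\theta,\tilde\theta\in\Theta$, we have $|\theta-\tilde\theta|\le C\big(\Delta(\theta)+\Delta(\tilde\theta)\big)$.*

In view of Lemma 5.2, we need to locate $\widehat\Sigma$ to within $O(p^{-1/2})$. We first do so inside $\mathcal U$, and then show that $\widehat\Sigma$ lies in $\mathcal U$. Several penalties will occur, so we write $\Delta_f$ for the defect of $f$, and $\theta_f$ for a minimizer of the continuous function $\Delta_f$ on $\Theta$. Lemma 5.3 gives
$$|\theta-\theta_f|\le C\Delta_f(\theta)\qquad(\theta\in\Theta).\tag{5.2}$$

**Lemma 5.4.** *If $\Delta_f(\theta_0)\le1$, then for all $t\ge0$,*
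$$\mathbb P\big(\widehat\Sigma\in\mathcal U,\ \|\widehat\Sigma-\Sigma(\theta_f)\|\ge t/\sqrt p\big)\le Ce^{-ct^2}.$$

*Proof.* Since $\Delta_f(\theta_0)\le1$, the graph of $\partial f$ contains a point of norm at most $C\sqrt p$. Hence $\|F_\theta(0)\|\le C\sqrt p$ and $\Delta_f\le C$ on $\Theta$. Gaussian concentration and polarization give
$$\mathbb P\big(\|S_\theta(Z)-\mathbb ES_\theta(Z)\|\ge s\big)\le Ce^{-cps^2}\qquad(0\le s\le C).$$
The defect is comparable to $\|\mathbb ES_\theta(Z)-I\|+\|\bar S_\theta-I\|$. By (5.1) and Lemma 5.2,
$$\begin{aligned}\mathbb P\big(\|\widehat\Sigma-\Sigma(\theta)\|\le p^{-1/2}\big)&\le Ce^{-cp\|\bar S_\theta-I\|^2}\,\mathbb P\big(\|S_\theta(Z)-I\|\le Cp^{-1/2}\big)\\&\le Ce^{-cp\Delta_f(\theta)^2}\le Ce^{-cp\|\Sigma(\theta)-\Sigma(\theta_f)\|^2},\end{aligned}$$
where the last step uses (5.2). By Lemma 5.1 we may sum this bound over a maximal $p^{-1/2}$-separated subset of $\mathcal U$. For $k\ge1$, at most $Ck^3$ of its points lie within $k/\sqrt p$ of $\Sigma(\theta_f)$. The claim follows. ∎

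By (5.2) and Lemma 5.4, there is $\varepsilon_1=\varepsilon_1(K)\in(0,1]$ such that
$$\Delta_f(\theta_0)\le\varepsilon_1\quad\Longrightarrow\quad\mathbb P\big(r_0/4\le\|\widehat\Sigma-\Sigma_0\|\le r_0\big)\le Ce^{-cp}.\tag{5.3}$$
We now deform the penalty from a quadratic one, and show that $\widehat\Sigma$ cannot cross this annulus.

**Lemma 5.5.** *If $\varepsilon_0$ is small enough and $\Delta_f(\theta_0)\le\varepsilon_0$, then $\mathbb P(\widehat\Sigma\notin\mathcal U)\le Ce^{-cp}$.*

*Proof.* All parameters are taken at $\theta_0$. Call an event *likely* if it fails with probability at most $Ce^{-cp}$.

**Step 1: two modifications of $f$.** Let $\mathcal B=\{x:\|x\|^2/p\le(\Sigma_0)_{11}+r_0/2\}$. Let $f_{\mathcal B}$ equal $f$ on $\mathcal B$ and $+\infty$ elsewhere. Put $f_1=f_{\mathcal B}+\varepsilon\|\cdot\|^2/2$, where $\varepsilon=\varepsilon(K)$ is small.

We have $\mathbb E\|\operatorname{prox}_{\kappa f}(\tau Z)\|^2/p=(\Sigma_0)_{11}+O(\varepsilon_0)$. It is therefore likely that $\operatorname{prox}_{\kappa f}(\tau Z)$ lies in $\mathcal B$, in which case it equals $\operatorname{prox}_{\kappa f_{\mathcal B}}(\tau Z)$.

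Also, $x=\operatorname{prox}_{\kappa f_1}(v)$ implies $x=\operatorname{prox}_{\kappa f_{\mathcal B}}(v-\kappa\varepsilon x)$. These two proximal maps thus differ by at most $C\varepsilon\sqrt p$. For small $\varepsilon_0$ and $\varepsilon$, both $f_{\mathcal B}$ and $f_1$ have defect at most $\varepsilon_1$.

**Step 2: a path to $f_1$.** Let $F_1$ be the map $F_{\theta_0}$ for $f_1$. Choose $u\perp\mathbb EF_1(Z)$ with $\|u\|^2=p$. For $t\in[0,1]$, define
$$\eta_t(v)=t\operatorname{prox}_{\kappa f_1}(v)+(1-t)\alpha v+\sqrt{1-t^2}\,(1-\alpha)\nu u .$$
This is the gradient of a convex function, and it is $(1-c\varepsilon)$-Lipschitz. By Moreau's characterization of proximal maps [24], $\eta_t=\operatorname{prox}_{\kappa f_t}$ for a closed, $c\varepsilon$-strongly convex $f_t$. The corresponding map is $F_t=tF_1+\sqrt{1-t^2}\,u$, so $\Delta_{f_t}(\theta_0)\le\Delta_{f_1}(\theta_0)\le\varepsilon_1$. Let $(x_t,g_t)$ solve (2.1) for $f_t$, and let $\widehat\Sigma_t$ be its Gram matrix.

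At $t=0$, (2.3) reads $\widehat z'=u$ and $O\widehat z=MOu+\bar\xi$. The vector $Ou$ has the law of $\sqrt pZ/\|Z\|$. Hence $\operatorname{Gram}(\widehat z,\widehat z')$ concentrates at $\bar S_{\theta_0}$, which is within $\varepsilon_0$ of $I$. So $\widehat\Sigma_0\in\mathcal U$ is likely.

Suppose that $\|\widehat\Sigma_t-\Sigma_0\|\le r_0/4$, and let $s\in[0,1]$. Put $v=x_t+\kappa g_t$, $x'=\eta_s(v)$ and $g'=(v-x')/\kappa\in\partial f_s(x')$. Then $\|x'-x_t\|+\|g'-g_t\|\le C\sqrt{p|s-t|}$. At $x'$, the objective with penalty $f_s$ has the subgradient $g'-g_t+X^\top X(x'-x_t)$. Strong convexity yields
$$\|x_s-x_t\|+\|g_s-g_t\|\le C\varepsilon^{-1}\sqrt{p|s-t|}.$$
Thus $\widehat\Sigma_s\in\mathcal U$ whenever $|s-t|$ is below a constant depending on $K$. Apply (5.3) at the finitely many points of a grid with this spacing. By induction, $\|\widehat\Sigma_1-\Sigma_0\|\le r_0/4$ is likely.

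**Step 3: removing the modifications.** Let $(x_{\mathcal B},g_{\mathcal B})$ be the solution for $f_{\mathcal B}$, selected as in (A3). Monotonicity of $\partial f_{\mathcal B}$ gives
$$\|X(x_1-x_{\mathcal B})\|^2\le\varepsilon\,x_1^\top(x_{\mathcal B}-x_1).$$
Hence $\|x_{\mathcal B}\|\ge\|x_1\|$ and $\|X(x_1-x_{\mathcal B})\|^2\le C\varepsilon p$. Together with $x_{\mathcal B}\in\mathcal B$, the first fact puts $\|x_{\mathcal B}\|^2/p$ within $r_0/2$ of $(\Sigma_0)_{11}$.

The other Gram entries come from $x^\top g=(Xx)^\top(w-Xx)$ and $\|g\|^2=\|X^\top(w-Xx)\|^2$, which depend on $x$ only through $Xx$. It is likely that the projection of $w$ on the range of $X$ has norm at most $C\sqrt p$. These entries then change by at most $C\sqrt\varepsilon\le r_0/2$.

It is thus likely that $\operatorname{Gram}(x_{\mathcal B},g_{\mathcal B})\in\mathcal U$ and, by (5.3), that it is within $r_0/4$ of $\Sigma_0$. Then $x_{\mathcal B}$ is interior to $\mathcal B$. By convexity it solves the original problem, and it minimizes $\|\beta+x\|$ among the solutions. Hence $\widehat x=x_{\mathcal B}$. ∎

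*Proof of Theorem 1.* Take $\theta_*=\theta_f$. The bound on $|\theta_*-\theta_0|$ is (5.2), and the proximal identity is (2.1). Note that $\widehat v=\beta+\tau_*\widehat z$. Write $Q=\mathbb P(\beta+\tau_*Z\in\mathcal E)$.

For $t\le c_1\sqrt p$ with $c_1$ small, split according to whether $\|\widehat\Sigma-\Sigma(\theta_*)\|<t/\sqrt p$. Lemmas 5.2, 5.4 and 5.5 give
$$\mathbb P(\widehat v\in\mathcal E)\le Ce^{C_1t^2}Q+Ce^{-ct^2}+Ce^{-cp}.$$
The choice $t^2=\min\{\log(1/Q)/(2C_1),\ c_1^2p\}$ proves (3.1). ∎

## 6 Verification of the Main Technical Lemmas

### 6.1 An Expected Determinant

**Lemma 6.1.** *Let $D$ be a deterministic symmetric matrix with $0\preceq D\preceq I$. Let $P\subset\mathbb R^p$ be a fixed two-dimensional subspace, and put $H=O^\top AO$. For $\theta\in\Theta$,*
$$\mathbb E\big[\det(I-D+\kappa HD)\ \big|\ O|_P\big]\le C(1-\alpha)^p\det(I+\gamma A).$$

*Proof.* In an eigenbasis of $D$, the determinant is multilinear in the eigenvalues of $D$. It is therefore a convex combination of the nonnegative numbers $\det(\kappa H_U)$. Here $H_U$ is the compression of $H$ to a subspace $U$ spanned by vectors of that basis. It suffices to treat one $U$.

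Choose $U'\subset U\cap P^\perp$ of dimension $j=(\dim U-2)_+$. Fischer's inequality gives $\det(\kappa H_U)\le C\det(\kappa H_{U'})$. Let $N=p-2$, and let $A'$ be the compression of $A$ to $(OP)^\perp$. Given $O|_P$, the space $OU'$ is uniformly distributed in $(OP)^\perp$. Thus
$$\mathbb E\big[\det(\kappa H_{U'})\mid O|_P\big]=\frac{\kappa^j\mathsf e_j(A')}{\binom Nj}=(1-\alpha)^N\det(I+\gamma A')\,\frac{\operatorname{PB}(j)}{\operatorname{Bin}_\alpha(j)}.$$
Here $\mathsf e_j$ is the elementary symmetric polynomial of the eigenvalues $A_i'$, and $\operatorname{Bin}_\alpha$ is the Binomial$(N,\alpha)$ law. The law $\operatorname{PB}$ is that of a sum of independent Bernoulli variables with means $\pi_i=\gamma A_i'/(1+\gamma A_i')$.

Interlacing has three consequences:

- $\det(I+\gamma A')\le\det(I+\gamma A)$;
- at least $cp$ of the $\pi_i$ lie in $[c,1-c]$;
- the average $\bar\pi$ of the $\pi_i$ satisfies $|\bar\pi-\alpha|\le C/p$, so $\operatorname{Bin}_{\bar\pi}\le C\operatorname{Bin}_\alpha$.

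It remains to show that $\operatorname{PB}(j)\le C\operatorname{Bin}_{\bar\pi}(j)$. For $j\in\{0,N\}$ this is the AM–GM inequality.

Otherwise, tilt both laws by $k\mapsto t^k$, choosing $t$ so that the tilted binomial has mean $j$. By AM–GM, $\prod_i(1-\pi_i+t\pi_i)\le(1-\bar\pi+t\bar\pi)^N$. So $\operatorname{PB}(j)/\operatorname{Bin}_{\bar\pi}(j)$ is at most the ratio of the tilted probabilities.

Put $s=Nt/(1+t)^2$. The tilted $\operatorname{PB}$ is a Bernoulli sum with variance at least $cs$. By Fourier inversion, its point probabilities are at most $C/\sqrt{1+s}$. The tilted binomial has variance at most $Cs$ and mode $j$. By Chebyshev's inequality, its mass at $j$ is at least $c/\sqrt{1+s}$. The ratio is therefore bounded. ∎

### 6.2 The Density Bound

*Proof of Lemma 5.2.* We drop the subscript $\theta$. View (2.1) as the optimality conditions for $\frac12x^\top Hx-\xi^\top Ox+f(x)$.

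**Step 1: regularization.** Add $\varepsilon\|\beta+x\|^2$ to $f$, and add independent $\mathcal N(0,sI)$ noise to $\xi$, with $s\le1$. We prove the bound with constants independent of $s$ and $\varepsilon$.

This suffices. As $s\to0$ and then $\varepsilon\to0$, the solution converges to the one selected in (A3). The map $F$ converges locally uniformly, and $\bar S$ converges. The bound then passes to the limit against nonnegative continuous test functions with compact support in the stated open set.

**Step 2: change of variables.** Now $\bar\xi$ has a Gaussian density $\bar\varphi$, and (2.3) has a unique solution for each value of $\bar\xi$. So $z\mapsto Oz-MOF(z)$ is a Lipschitz bijection of $\mathbb R^p$. By the area formula, $\widehat z$ has density
$$\mathbb E_O\Big[\bar\varphi\big(Oz-MOF(z)\big)\,\big|\det\big(I-O^\top MO\,\nabla F(z)\big)\big|\Big].\tag{6.1}$$
For almost every $z$, the Jacobian $D$ of $\operatorname{prox}_{\kappa f}$ at $\tau z$ is symmetric with $0\preceq D\preceq I$. Using $\kappa\alpha=\gamma(1-\alpha)$, we find
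$$I-O^\top MO\,\nabla F=(1-\alpha)^{-1}(I+\gamma H)^{-1}(I-D+\kappa HD).$$
The first factor in (6.1) depends on $O$ only through its restriction to $P=\operatorname{span}\{z,F(z)\}$. By Lemma 6.1, the density is at most $C\,\mathbb E_O\bar\varphi(Oz-MOF(z))$.

Let $k$ be the density of $\operatorname{Gram}(G(Z),Z)$. Let $k_0$ be the density of the Gram matrix of two independent standard Gaussian vectors. Relative to such a pair, $(G(Z),Z)$ has likelihood ratio $\bar\varphi(u-Mu')/\varphi(u)$ at $(u,u')$. Given its Gram matrix, the standard pair is uniform on an orbit of the orthogonal group. Therefore
$$\mathbb E_O\,\bar\varphi\big(Oz-MOF(z)\big)=\varphi(z)\,\frac{k(S(z))}{k_0(S(z))}.\tag{6.2}$$
We use continuous versions of the densities, so (6.2) holds whenever $S(z)$ is positive definite.

**Step 3: the two Gram densities.** The Wishart formula and Stirling's formula give, for $\|S-I\|\le1/4$,
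$$k_0(S)=k_0(I)(\det S)^{(p-3)/2}e^{-p(\operatorname{tr}S-2)/2}\ge cp^{3/2}e^{-Cp\|S-I\|^2}.\tag{6.3}$$

The density $k$ is that of $p^{-1}\sum_iY_iY_i^\top$, where the $Y_i=(M_iZ_i+\bar\xi_i,\ Z_i)^\top$ are independent Gaussian vectors. Its mean is $\bar S$, because $\operatorname{tr}M=0$. Split the indices into two parts, dividing evenly each group singled out in (A1) and (A2).

Let $W$ be a symmetric $2\times2$ matrix. If the quadratic part of $Y_i^\top WY_i$, written in standard Gaussian variables, has an eigenvalue $\mu$, then $|\mathbb E\exp(\mathrm iY_i^\top WY_i)|\le(1+4\mu^2)^{-1/4}$.

- Under (A2)(i), the covariance of $Y_i$ has eigenvalues in $[c,C]$ whenever $A_i\ge1/K$. For these indices some eigenvalue satisfies $|\mu|\ge c\|W\|$.
- Under (A2)(ii), condition on $\xi$. Then $\mu=W_{11}M_i^2+2W_{12}M_i+W_{22}$. Values of $M_i$ from different groups differ by at least $c$. By the Vandermonde determinant, every triple with one index from each group contains an index with $|\mu|\ge c\|W\|$.

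In both cases, the sum of $Y_iY_i^\top$ over each part has characteristic function bounded by $(1+c\|W\|^2)^{-cp}$. After division by $p$, each part therefore has a continuous density bounded by $Cp^{3/2}$. By Bernstein's inequality, it deviates from its mean by $t\le C$ with probability at most $Ce^{-cpt^2}$.

In the convolution integral for $k(S)$, one of the two parts deviates from its mean by at least $\|S-\bar S\|/2$. Hence
$$k(S)\le Cp^{3/2}e^{-cp\|S-\bar S\|^2}\qquad(\|S-I\|\le1/4).$$
Together with (6.2) and (6.3), this proves the lemma. ∎

### 6.3 Stability of State Evolution

*Proof of Lemma 5.3.* In this proof $\langle U,U'\rangle=\mathbb E[U^\top U']/p$, and $\|\cdot\|$ is the associated norm. Write (2.2) as $x=a_1z+a_2z'$ and $g=b_1z-b_2z'$. The four coefficients are positive and $C$-Lipschitz on $\Theta$. Tildes refer to $\tilde\theta$. Put
$$d=\Delta(\theta)+\Delta(\tilde\theta),\qquad s=|\theta-\tilde\theta|,\qquad Q=(a_1-\tilde a_1)(b_1-\tilde b_1)-(a_2-\tilde a_2)(b_2-\tilde b_2).$$

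First take $(z,z')=(Z,F)$ and $(\tilde z,\tilde z')=(Z,\tilde F)$, where $F=F_\theta(Z)$ and $\tilde F=F_{\tilde\theta}(Z)$. Both resulting pairs $(x,g)$ and $(\tilde x,\tilde g)$ lie on the graph of $\partial f$. The terms that pair $Z$ with $F$ or $\tilde F$ contribute $O(sd)$ to $\langle x-\tilde x,g-\tilde g\rangle$. By Cauchy–Schwarz,
$$\langle a_2F-\tilde a_2\tilde F,\ b_2F-\tilde b_2\tilde F\rangle\ge\big(a_2\|F\|-\tilde a_2\|\tilde F\|\big)\big(b_2\|F\|-\tilde b_2\|\tilde F\|\big).$$
Both norms are $1+O(d)$. Monotonicity of $\partial f$ thus gives
$$0\le\langle x-\tilde x,g-\tilde g\rangle\le Q+C(sd+d^2).$$

Next take $(z,z')=(G_\theta(Z),Z)$, and likewise for $\tilde\theta$. Now $g=\xi-Ax$ and $\tilde g=\xi-A\tilde x$. The same calculation, with Cauchy–Schwarz applied to the terms in $G$, gives
$$-\langle x-\tilde x,A(x-\tilde x)\rangle=\langle x-\tilde x,g-\tilde g\rangle\ge Q-C(sd+d^2).$$
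Here $x=(I+\gamma A)^{-1}(\nu Z+\gamma\xi)$. Combining the two inequalities yields
$$\frac1p\sum_iA_i\,\frac{\big(\nu-\tilde\nu+A_i(\nu\tilde\gamma-\tilde\nu\gamma)\big)^2+\mathbb E\xi_i^2\,(\gamma-\tilde\gamma)^2}{(1+\gamma A_i)^2(1+\tilde\gamma A_i)^2}\le C(sd+d^2).$$

Under (A2)(i), $\mathbb E\xi_i^2=\sigma^2A_i$. The second term then controls $\gamma-\tilde\gamma$, after which the first controls $\nu-\tilde\nu$. Under (A2)(ii), the first term on two separated groups controls both $\nu-\tilde\nu$ and $\nu\tilde\gamma-\tilde\nu\gamma$. In either case,
$$|\gamma-\tilde\gamma|^2+|\nu-\tilde\nu|^2\le C(sd+d^2).$$

Finally, $\tau\|G_\theta(Z)\|$ is a $C$-Lipschitz function of $(\gamma,\nu)$ alone, and it equals $\tau+O(d)$. So $|\tau-\tilde\tau|^2$ obeys the same bound. Thus $s^2\le C(sd+d^2)$, which implies $s\le Cd$. ∎

## 7 Discussion and Future Work

Theorem 1 reduces high-probability questions about a convex estimator to the Gaussian sequence model, however discontinuous they are. For SLOPE it gives the risk under a general spectrum and the law of the bounded atoms.

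Several limitations remain. The design must be rotationally invariant, and the fixed point must stay in a compact set. This excludes regimes in which the effective degrees of freedom are $o(p)$. In the noiseless case, existence of the fixed point is assumed rather than proved. Theorem 2 also does not describe atoms of diverging size. These are most delicate when the load $\rho$ equals 1 on an interval, as happens on the flat parts of the denoiser for the weights $|V|-h(|V|)$ constructed in [4].

## A Proof of Proposition 2.1

Any two solutions have defects tending to zero. They coincide by Lemma 5.3, applied with $K$ large enough.

We turn to existence. Constants may now depend on the limiting laws. For $(\gamma,\tau)\in(0,\infty)^2$, put
$$x=h(V)-B,\quad g=\frac{V-h(V)}{\kappa},\quad\tilde\alpha=\mathbb Eh'(V)=\frac{\mathbb E[Zh(V)]}{\tau},\quad r^2=\mathbb Ex^2-\tilde\alpha^2\tau^2 .$$
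The quantities $\tilde\alpha$ and $r$ are continuous in $(\kappa,\tau)$.

The function $b$ is the projection of $a-\kappa\ell$ onto the cone of nonnegative nondecreasing functions, and this cone contains $a$. With Chebyshev's association inequality, this gives
$$\mathbb Eg^2\le\mathbb E\Lambda^2,\qquad\mathbb E[h(V)g]=\int b\ell\ge\mathbb E\Lambda\,\mathbb E|h(V)|,\qquad\mathbb Eh(V)^2\le\mathbb E(|V|-\kappa\mathbb E\Lambda)_+^2.\tag{A.1}$$
Since $x=\tau Z-\kappa g$, we also have
$$r^2\le\kappa^2\mathbb E\Lambda^2,\qquad r^2=\tilde\alpha(1-\tilde\alpha)\tau^2-\kappa\,\mathbb E[xg].\tag{A.2}$$

Consider the equation
$$\tau^2=\vartheta\kappa\sigma^2+\frac{(1-\vartheta)\,r^2}{(1-\alpha)\max(\alpha,\tilde\alpha)}.\tag{A.3}$$
Cauchy–Schwarz gives $\vartheta\kappa\ge\kappa_\circ$. For $\gamma$ in a compact interval $[\gamma_1,\gamma_2]\subset(0,\infty)$, the right side is continuous and stays in a compact subset of $(0,\infty)$. Browder's theorem [25] says that a continuous one-parameter family of self-maps of a compact interval has a connected set of fixed points meeting both ends of the parameter range. We show that $\tilde\alpha-\alpha$ changes sign on this set if $\gamma_1$ is small and $\gamma_2$ is large.

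*Small $\gamma$.* Suppose that solutions of (A.3) with $\tilde\alpha\le\alpha$ exist along a sequence $\gamma\to0$. Then $\kappa\to\kappa_\circ$, $\vartheta\to1$ and $(1-\vartheta)/\alpha\to\kappa_\circ^2\operatorname{Var}\mathsf A$. Along a subsequence $\tau$ has a finite positive limit, at which $\tilde\alpha=0$ and hence $h\equiv0$. Thus $r^2\to\mathbb EB^2$, and (A.3) identifies the limit as $\tau_\circ$. This contradicts the hypothesis.

*Large $\gamma$.* Suppose that solutions with $\tilde\alpha\ge\alpha$ exist along a sequence $\gamma\to\infty$. Then $\tilde\alpha$ is bounded away from zero. If $\mathbb E[xg]>0$, then (A.2) and (A.3) give $\tau^2\le\kappa\sigma^2$. Otherwise (A.1) gives $\mathbb E|h(V)|\le C$. In that case, for every $L$,
$$\tilde\alpha\tau=\mathbb E[Zh(V)]\le CL+\mathbb E\big[|Z|(|B|+\tau|Z|)\mathbf 1\{|Z|>L\}\big],$$
and a large fixed $L$ gives $\tau\le C$. In both cases $c\le\tau\le C(1+\sqrt\kappa)$.

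If $\kappa$ were unbounded, the last inequality in (A.1) would force $\tilde\alpha\to0$ along a subsequence. So $(\kappa,\tau)$ has a limit point in $(0,\infty)^2$, and $\tilde\alpha\ge\alpha=\gamma/(\kappa+\gamma)\to1$. At that point $h$ is the identity and $g=0$, which contradicts the middle inequality in (A.1).

Hence some solution of (A.3) has $\tilde\alpha=\alpha$. With $\nu=r/(1-\alpha)$ it solves (2.6). If $r=0$, then $(1-\alpha)B=h(V)-\alpha V$ is a function of $V$, which forces $B$ to be constant. Since $h$ is odd, that constant is zero, which was excluded. Thus $\nu>0$. ∎
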